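# The smallest dual upper bound for Bermudan options with a fixed number of nested Monte Carlo steps

Claude

*Autonomous unpublished manuscript*

**Summary:** Dual upper bounds for Bermudan options are often computed by simulating $K$ additional one-step successors of every state on a path. We ask which martingale formed from these data gives the smallest bound, among all martingales whose increments are centered whatever the transition law. For Markov processes with bounded payoff we answer this exactly. The smallest bound is given by a backward recursion for quantile functions. It is the mean of a random tree with $K+1$ branches whose subtrees are coupled comonotonically. An explicit path-dependent martingale attains the bound, and nonparametric quantile regression yields a universally consistent estimate of it. As an application we consider the Black–Scholes put with positive interest rate, started in the continuation region, with the number of exercise dates sufficiently large given $K$. Here the smallest bias has exact order $(\log K)/K$. The usual nested martingale has bias of order at least $K^{-3/4}$, even with exact continuation values.

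## 1 Introduction

Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process and let $f_t:\mathbb R^d\to[0,L]$ be measurable discounted payoff functions. By Rogers (2002) and Haugh and Kogan (2004), the price $V_0=\sup_\tau \mathbf E f_\tau(X_\tau)$ of the Bermudan option satisfies

$$V_0=\inf_M \mathbf E\max_{0\le t\le T}\big(f_t(X_t)-M_t\big),\tag{1.1}$$

where $M$ runs through the martingales with $M_0=0$. Define the value functions $v_t=\max\{f_t,q_t\}$ and the continuation values $q_t(x)=\mathbf E\{v_{t+1}(X_{t+1})\mid X_t=x\}$, with $q_T=0$. The infimum is attained by the Doob martingale

$$M_t^*=\sum_{s=1}^t\big(v_s(X_s)-q_{s-1}(X_{s-1})\big).\tag{1.2}$$

In practice $v_s$ is estimated. To preserve the martingale property, one draws $K$ further successors $X_s^{(1)},\dots,X_s^{(K)}$ of $X_{s-1}$ and inserts the estimate into

$$\bar M_t=\sum_{s=1}^t\Big(v_s(X_s)-\frac1K\sum_{k=1}^K v_s(X_s^{(k)})\Big).\tag{1.3}$$

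Kohler, Krzyżak and Walk (2008) combine (1.3) with nonparametric regression and prove universal consistency when $K$ grows with the sample size. They save nested steps by evaluating (1.3) on only some of the paths, with a non-nested estimate as control variate. The multilevel method of Belomestny, Schoenmakers and Dickmann (2013) lowers the cost further. Both devices leave unchanged the expectation belonging to the largest $K$ used.

The bias caused by the nested steps is $O(K^{-1/2})$; see Theorem 2.1 in Belomestny, Häfner and Urusov (2018), and also Chen and Glasserman (2007). For fixed $T$ it is $O(1/K)$ under a condition of margin type (Belomestny, Schoenmakers and Dickmann (2013)). If the innovations driving the process have a known law, nested steps can be avoided or their noise reduced (Belomestny, Bender and Schoenmakers (2009); Belomestny, Häfner and Urusov (2018)). All these methods approximate the Doob martingale, which Belomestny and Schoenmakers (2023) single out among the minimizers of (1.1) by its robustness under certain random perturbations. Without nested steps, Wu and Rus (2027) show that distribution-free confidence bounds cannot improve on the value with full foresight if the initial state is nonatomic.

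In this article we keep $K$ fixed and ask: **what is the best bound of the form (1.1) that $K$ nested steps can deliver, and which martingale delivers it?** We know of no earlier treatment of this question. We obtain exact counterparts of (1.1) and (1.2) for every $K$, in which conditional quantiles replace continuation values. For the put with many exercise dates, the resulting martingale improves the order of the bias of (1.3).

Several ingredients are classical. Random trees are due to Broadie and Glasserman (1997). The splitting of a threshold among comonotone summands goes back to Meilijson and Nádas (1979); see also Dhaene et al. (2002). Our lower bound uses an enlarged filtration, in the spirit of the information relaxations of Brown, Smith and Sun (2010).

Section 2 defines the martingale and the estimate. The main theorem is stated in Section 3, and Section 4 treats the put. Sections 5 and 6 contain the proofs.

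## 2 Definition of the estimate

Fix $K\ge1$, and let $P_t(x,\cdot)$ be the law of $X_t$ given $X_{t-1}=x$. At date $t$ we draw $\mathbf X_t=(X_t^{(0)},\dots,X_t^{(K)})$. Given the past, its components are independent with law $P_t(X_{t-1},\cdot)$. The path continues from $X_t=X_t^{(0)}$. We write $\mathcal F_t=\sigma(X_0,\mathbf X_1,\dots,\mathbf X_t)$, and $[\mathbf X_t]$ for the unordered family of the $K+1$ successors.

Let $\mathcal M_K$ be the class of integrable processes with $M_0=0$ and

$$M_t-M_{t-1}=\psi_t\big(X_0,\mathbf X_1,\dots,\mathbf X_{t-1};X_t^{(0)},\dots,X_t^{(K)}\big),$$

where $\psi_t$ is measurable and its average over all permutations of the last $K+1$ arguments is zero. By exchangeability,

$$\mathbf E\{M_t-M_{t-1}\mid\mathcal F_{t-1},[\mathbf X_t]\}=0.\tag{2.1}$$

A bounded function of $K+1$ i.i.d. variables has mean zero under every law exactly when its symmetrization vanishes (Halmos (1946)). So the definition requires precisely that the increments be centered whatever the transition law. The class contains (1.3), with any bounded functions in place of $v_s$. Our object is

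$$V^{(K)}=\inf_{M\in\mathcal M_K}\mathbf E\max_{0\le t\le T}\big(f_t(X_t)-M_t\big).$$

Optional stopping gives $V^{(K)}\ge V_0$.

**The recursion.** Put $Q_T(x,u)=f_T(x)$ for $u\in(0,1)$. For $t<T$ let $Q_t(x,\cdot)$ be the left-continuous quantile function of

$$\max\Big\{f_t(x),\ \frac1{K+1}\sum_{k=0}^K Q_{t+1}(Z_k,U)\Big\}.\tag{2.2}$$

Here $Z_0,\dots,Z_K$ have law $P_{t+1}(x,\cdot)$, $U$ is uniform on $(0,1)$, and all these variables are independent. The same $U$ enters every summand. If $F_t(x,\cdot)$ is the distribution function of (2.2), then $\{Q_t(x,u)\le y\}=\{u\le F_t(x,y)\}$, so $Q_t$ is jointly measurable.

**Splitting a threshold.** Let $g_0,\dots,g_K:(0,1)\to[0,L]$ be nondecreasing, with arithmetic mean $\bar g$, and let $y\in[0,L]$. Set $g_k(0-)=0$ and $g_k(1+)=L$. The Lebesgue measure $u^*$ of $\{\bar g<y\}$ satisfies $\bar g(u^*-)\le y\le\bar g(u^*+)$. Take the smallest $\lambda\in[0,1]$ for which the numbers

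$$y_k=(1-\lambda)g_k(u^*-)+\lambda g_k(u^*+)\in[0,L]\qquad(k=0,\dots,K)\tag{2.3}$$

have mean $y$. When $\bar g$ is continuous and crosses $y$, this just means solving $\bar g(u)=y$ and setting $y_k=g_k(u)$.

**The martingale.** Let $\hat Q_t:\mathbb R^d\times(0,1)\to[0,L]$ be measurable and nondecreasing in $u$. Start with $Y_0=f_0(X_0)$ and $M_0^{\hat Q}=0$. At date $t$ apply (2.3) to $y=Y_{t-1}$ and $g_k=\hat Q_t(X_t^{(k)},\cdot)$. Call the result $y_{t,0},\dots,y_{t,K}$, and set

$$M_t^{\hat Q}=M_{t-1}^{\hat Q}+y_{t,0}-Y_{t-1},\qquad Y_t=\max\{f_t(X_t),y_{t,0}\}.\tag{2.4}$$

Permuting the successors permutes the $y_{t,k}$, whose mean is $Y_{t-1}$. Hence $M^{\hat Q}\in\mathcal M_K$ for every $\hat Q$.

**The estimate.** Put $\hat Q_{n,T}=Q_T$. For $t=T-1,\dots,1$ draw $n$ fresh independent copies $(X_{t,i},\mathbf X_{t+1,i},U_i)$ of $(X_t,\mathbf X_{t+1},U)$, with $U$ an independent uniform variable. Form the responses

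$$\hat R_i=\frac1{K+1}\sum_{k=0}^K\hat Q_{n,t+1}(X_{t+1,i}^{(k)},U_i).$$

Partition $\mathbb R^d$ into cubes of side $h_n$. Let $\hat Q_{n,t}(x,u)$ be the maximum of $f_t(x)$ and the empirical $u$-quantile of those $\hat R_i$ for which $X_{t,i}$ lies in the cube of $x$. For an empty cube the quantile is zero. Kohler, Krzyżak and Walk (2008) use similar averaged responses in their second regression. They estimate the conditional mean of the responses, whereas we need the conditional law.

Finally, let $\hat V_n$ be the average of $\max_t(f_t(X_t)-M_t^{\hat Q_n})$ over $m_n$ new independent paths, each with its nested successors.

## 3 Main theorem

**Theorem 1.** *Let $X_0,\dots,X_T$ be an $\mathbb R^d$-valued Markov process, let $0\le f_t\le L$, and let $K\ge1$. Then*

$$V^{(K)}=\mathbf E\int_0^1Q_0(X_0,u)\,du,\tag{3.1}$$

*and the infimum defining $V^{(K)}$ is attained by $M^Q$. For every $\hat Q$ as in Section 2,*

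$$0\le\mathbf E\max_{0\le t\le T}\big(f_t(X_t)-M_t^{\hat Q}\big)-V^{(K)}\le2\sum_{t=1}^T\mathbf E\int_0^1|\hat Q_t-Q_t|(X_t,u)\,du.\tag{3.2}$$

**Corollary 2.** *In the setting of Theorem 1 let $K$ and $T$ be fixed, and assume $h_n\to0$, $nh_n^d\to\infty$ and $m_n\to\infty$. Then $\mathbf E\hat V_n\ge V^{(K)}\ge V_0$ for all $n$, and $\mathbf E|\hat V_n-V^{(K)}|\to0$.*

**Proof.** The variables averaged in $\hat V_n$ are bounded by $(T+1)L$ in absolute value. By (3.2), applied given the training data, it suffices to show that

$$e_{n,t}=\mathbf E\int_0^1|\hat Q_{n,t}-Q_t|(X_t,u)\,du\to0.$$

Let $R_i$ be the responses formed with $Q_{t+1}$. The $L_1$ distance between the empirical quantile functions of the $\hat R_i$ and the $R_i$ in a cube is at most the average of $|\hat R_i-R_i|$ over that cube. Replacing $\hat R_i$ by $R_i$ therefore changes $e_{n,t}$ by at most $\mathbf E|\hat R_1-R_1|\le e_{n,t+1}$.

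The $L_1$ distance of two quantile functions equals that of the corresponding survival functions. So the remaining error is at most the integral over $y\in[0,L]$ of the expected $L_1$ error of the partitioning regression estimate with responses $1_{\{R_i>y\}}$. For $h_n\to0$ and $nh_n^d\to\infty$ this estimate is consistent for every distribution (Theorem 4.2 in Györfi et al. (2002)). Dominated convergence gives $e_{n,t}\le e_{n,t+1}+o(1)$, and $e_{n,T}=0$. $\square$

**Remark.** With independent $U_0,\dots,U_K$ in place of the common $U$, (2.2) describes the law of the high estimator of Broadie and Glasserman (1997) with $K+1$ branches. Thus $V^{(K)}$ is the mean of that estimator when sibling subtrees are coupled comonotonically, given their roots. The tree has $(K+1)^T$ leaves. Once $Q$ is available, $M^Q$ needs only $(K+1)T$ transitions per path.

**Remark.** The bound $V^{(K)}$ applies to every estimate whose expectation, given the training data, is the dual value of some $M\in\mathcal M_K$. This includes the control variate and multilevel versions of (1.3), with any regression estimate. It does not cover closed-form martingales or inner paths of several steps, as in Andersen and Broadie (2004). Our results concern the expectation, and we make no claim about optimal variance or computing time.

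## 4 Application to the American put

Let $r,\sigma,\kappa>0$ and $\mu=r-\sigma^2/2$. For $s\in[0,1]$ consider the logarithmic stock price and the discounted put payoff

$$x_s=x_0+\mu s+\sigma W_s,\qquad\varphi_s=e^{-rs}(\kappa-e^{x_s})^+,$$

where $W$ is a Brownian motion. Let $\ell(s)$ be the logarithm of the exercise boundary of the American put. The Bermudan put has $X_t=x_{t/T}$ and $f_t(X_t)=\varphi_{t/T}$.

Write $\bar V^{(K)}=\mathbf E\max_t(f_t(X_t)-\bar M_t)$ for the bound given by (1.3) with the exact value functions. For fixed $K$ and $T$, this is the limit of the bounds obtained from bounded $L_2$-consistent estimates of the continuation values.

**Theorem 3.** *Assume $x_0>\ell(0)$. There are positive constants $c_1,c_2,K_0$, depending only on $r,\sigma,\kappa,x_0$, with the following property. For every $K\ge K_0$ there is $T_0(K)$ such that for all $T\ge T_0(K)$*

$$c_1\frac{\log K}{K}\le V^{(K)}-V_0\le c_2\frac{\log K}{K},\tag{4.1}$$

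*whereas*

$$\bar V^{(K)}-V_0\ge c_1K^{-3/4}.\tag{4.2}$$

In the limit of many exercise dates, a small bias $b$ is thus reached by $M^Q$ with $K$ of order $b^{-1}\log(1/b)$. The martingale (1.3) needs $K$ of order at least $b^{-4/3}$.

The loss in (4.2) comes from paths that approach the boundary to within $K^{-1/4}$ and then move away. They have probability of order $K^{-1/4}$, and on them the maximum collects nested noise of order $K^{-1/2}$. By (4.1), a better martingale removes most of this loss.

## 5 Proof of Theorem 1

Write $\bar Q_t(u)=\frac1{K+1}\sum_kQ_t(X_t^{(k)},u)$, and let $V'$ be the right-hand side of (3.1).

*First step: the splitting identity.* In (2.3) we have $g_k(u)\le y_k$ for all $k$ if $u<u^*$, and $g_k(u)\ge y_k$ for all $k$ if $u>u^*$. Consequently

$$\frac1{K+1}\sum_{k=0}^K\int_0^1\max\{y_k,g_k(u)\}\,du=\int_0^1\max\{y,\bar g(u)\}\,du.\tag{5.1}$$

*Second step: the upper bound.* Let $M=M^{\hat Q}$. By (2.4),

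$$Y_t-M_t=\max\{f_t(X_t)-M_t,\ Y_{t-1}-M_{t-1}\}.$$

Hence $\max_t(f_t(X_t)-M_t)=Y_T-M_T$, which has expectation $\mathbf EY_T$. Define

$$w_t(x,y)=\int_0^1\max\{y,Q_t(x,u)\}\,du,\qquad e_t=\mathbf E\int_0^1|\hat Q_t-Q_t|(X_t,u)\,du.$$

From $Q_t\ge f_t$ and exchangeability we get

$$\mathbf Ew_t(X_t,Y_t)=\mathbf Ew_t(X_t,y_{t,0})=\mathbf E\,\frac1{K+1}\sum_{k=0}^Kw_t(X_t^{(k)},y_{t,k}).$$

On the right we replace $Q_t$ by $\hat Q_t$, apply (5.1), and change back to $Q_t$. Each replacement costs at most $e_t$. Therefore

$$\mathbf Ew_t(X_t,Y_t)\le\mathbf E\int_0^1\max\{Y_{t-1},\bar Q_t(u)\}\,du+2e_t=\mathbf Ew_{t-1}(X_{t-1},Y_{t-1})+2e_t.$$

The equality follows from (2.2) by conditioning on $\mathcal F_{t-1}$, since $Y_{t-1}\ge f_{t-1}(X_{t-1})$. As $w_T(X_T,Y_T)=Y_T$ and $\mathbf Ew_0(X_0,Y_0)=V'$, we obtain

$$\mathbf E\max_t\big(f_t(X_t)-M_t^{\hat Q}\big)\le V'+2\sum_{t=1}^Te_t.\tag{5.2}$$

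*Third step: realization of the recursion along one path.* Let $U_T,\xi_0,\dots,\xi_{T-1}$ be independent uniform variables, independent of $\mathcal F_T$. Put $\Theta_T=f_T(X_T)$, and define backwards

$$\Theta_t=\max\{f_t(X_t),\bar Q_{t+1}(U_{t+1})\},\qquad U_t=(1-\xi_t)F_t(X_t,\Theta_t-)+\xi_tF_t(X_t,\Theta_t).$$

We claim that

$$U_t\text{ is uniform and independent of }\mathcal F_t,\qquad\Theta_t=Q_t(X_t,U_t)\text{ a.s.}\tag{5.3}$$

This is clear for $t=T$. If it holds for $t+1$, then $\Theta_t$ has distribution function $F_t(X_t,\cdot)$ given $\mathcal F_t$. Now use the distributional transform (Rüschendorf (2009)): if $\Theta$ has distribution function $F$ and $\xi$ is an independent uniform variable, then $U=(1-\xi)F(\Theta-)+\xi F(\Theta)$ is uniform and $F^{-1}(U)=\Theta$ a.s. Applied given $\mathcal F_t$, this proves (5.3).

*Fourth step: the lower bound.* Let

$$\mathcal G_t=\sigma\big(\mathcal F_t,[\mathbf X_{t+1}],U_{t+1},\xi_0,\dots,\xi_t\big)\qquad(t<T),$$

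and let $\mathcal G_T$ be generated by all the variables. Both $\Theta_t$ and $U_t$ are $\mathcal G_t$-measurable, so $(\mathcal G_t)$ is a filtration.

By (5.3) and the construction, $(U_{t+1},\xi_0,\dots,\xi_t)$ is independent of $\mathcal F_{t+1}$. It follows from (2.1) that every $M\in\mathcal M_K$ is a $(\mathcal G_t)$-martingale. It also follows that, given $\mathcal G_t$, the state $X_{t+1}$ is a uniformly chosen member of $[\mathbf X_{t+1}]$. Hence

$$\mathbf E\{\Theta_{t+1}\mid\mathcal G_t\}=\bar Q_{t+1}(U_{t+1}).$$

Let $\nu$ be the first $t<T$ with $f_t(X_t)>\bar Q_{t+1}(U_{t+1})$, and let $\nu=T$ if there is none. This is a $(\mathcal G_t)$-stopping time, $\Theta_{t\wedge\nu}$ is a martingale, and $\Theta_\nu=f_\nu(X_\nu)$. Thus

$$\mathbf Ef_\nu(X_\nu)=\mathbf E\Theta_0=V',\qquad f_\nu(X_\nu)>0\ \text{ on }\{\nu<T\}.\tag{5.4}$$

For every $M\in\mathcal M_K$ we conclude that

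$$\mathbf E\max_t(f_t(X_t)-M_t)\ge\mathbf E(f_\nu(X_\nu)-M_\nu)=V'.$$

Together with (5.2) this proves the theorem. $\square$

## 6 Proof of Theorem 3

The letters $c,C$ denote positive constants depending only on $r,\sigma,\kappa,x_0$. The number $K$ is large and fixed, and $o(1)$ refers to $T\to\infty$.

Let $p(s,x)$ be the American put price at time $s$ and logarithmic stock price $x$, and let $p_0=p(0,x_0)$. We use the following standard facts (Section 2.7 in Karatzas and Shreve (1998); Jaillet, Lamberton and Lapeyre (1990); Chen and Chadam (2007)).

* The function $\ell$ is continuous and nondecreasing on $[0,1]$. On $[0,1)$ it is continuously differentiable and smaller than $\log\kappa$.
* For $s<1$, we have $p=\kappa-e^x$ if $x\le\ell(s)$, and $p_s+\frac{\sigma^2}2p_{xx}+\mu p_x=rp$ if $x>\ell(s)$. Moreover $p_s\le0$.
* On $[0,1)\times\mathbb R$, $p_x$ is continuous with $-\kappa\le p_x<0$, and $p_{xx}$ is locally bounded.
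* With $H_s=\sigma e^{-rs}p_x(s,x_s)$, $A_s=r\kappa\int_0^se^{-ru}1_{\{x_u<\ell(u)\}}du$ and $G_s=e^{-rs}p(s,x_s)-\varphi_s\ge0$,

$$\varphi_s=p_0+\int_0^sH\,dW-A_s-G_s.\tag{6.1}$$

The function $g=p-\kappa+e^x\ge0$ satisfies $\frac{\sigma^2}2g_{xx}+\mu g_x=rg+r\kappa-p_s\ge r\kappa$ for $x>\ell(s)$, and $g=g_x=0$ at $\ell(s)$. Integrating twice over a subinterval of $[\ell(0),\log\kappa]$ gives

$$G_s\ge c\big((x_s-\ell(s))^+\big)^2\qquad\text{if }s<1\text{ and }\varphi_s>0.\tag{6.2}$$

The payoff is Lipschitz in $(s,x)$, so rounding stopping times up to the grid gives

$$0\le e^{-rt/T}p(t/T,x)-v_t(x)\le CT^{-1/2}.\tag{6.3}$$

In particular $V_0=p_0+o(1)$.

We generate the successors from independent Brownian motions $W^0=W,W^1,\dots,W^K$, with joint filtration $(\mathcal B_s)$:

$$X_t^{(k)}=X_{t-1}+\mu/T+\sigma\big(W^k_{t/T}-W^k_{(t-1)/T}\big).$$

Put

$$\varepsilon=(K+1)^{-1/2},\quad B=\varepsilon\sum_{k=0}^KW^k,\quad\hat W=W-\varepsilon B,\quad\hat x_s=x_0+\mu s+\sigma\hat W_s,\quad N_s=\varepsilon\int_0^sH\,dB.$$

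Then $B$ and $\hat W$ are independent Brownian motions with variance parameters $1$ and $1-\varepsilon^2$. Let $\delta=2\sigma\varepsilon\sqrt{\log K}$ and $\delta_j=2^j\delta$, and let $J$ be the largest index with $\delta_J\le1$. Since $x-\hat x=\sigma\varepsilon B$ and $H$ is bounded,

$$\mathbf E\sup_{s\le1}|x_s-\hat x_s|^2+\mathbf P\Big\{\sup_{s\le1}|x_s-\hat x_s|>\delta\Big\}\le C\delta^2,\qquad\mathbf E\sup_{s\le1}N_s^4\le C\delta^4.\tag{6.4}$$

*First step: reduction of the upper bound to an estimate of $N$.* Take $\nu$ from Section 5, with auxiliary variables independent of the Brownian motions, and put $\rho=\nu/T$. Enlarge $\mathcal G_t$ by $\mathcal B_{t/T}$. This only adds independent Brownian bridges, so the element $(\hat W_{t/T})_t$ of $\mathcal M_K$ remains a $(\mathcal G_t)$-martingale.

Let $I=\int\theta\,d\hat W$, where $\theta$ is $(\mathcal B_s)$-progressive, does not depend on $T$, and satisfies $\mathbf E\int_0^1\theta^2ds<\infty$. For $\mathcal G_\nu$-measurable variables $\chi_T$ that are bounded in $L_2$,

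$$\mathbf E\{\chi_T(I_1-I_\rho)\}=o(1),\qquad\text{and in particular}\quad\mathbf EI_\rho=o(1).\tag{6.5}$$

Indeed, $\theta$ is the $L_2$ limit of adapted step processes on the grids $\{t/T\}$. For these the expectation vanishes by optional stopping, and Doob's inequality controls the difference.

By (5.4), (6.1) and (6.5),

$$V^{(K)}-p_0=\mathbf EN_\rho-D+\delta^2+o(1),\qquad D:=\mathbf E(G_\rho+A_\rho)+\delta^2.\tag{6.6}$$

We will show that

$$\mathbf EN_\rho\le C\delta^{1/2}D^{3/4}+o(1).\tag{6.7}$$

By Young's inequality the right-hand side is at most $D+C\delta^2+o(1)$, which gives the upper bound in (4.1). The tool for (6.7) is a change of numéraire.

**Lemma 4.** *Let $0\le j\le J$. Let $a\le b\le1$ be $(\mathcal B_s)$-stopping times and let $z$ be $\mathcal B_a$-measurable, none of them depending on $T$. Assume that on $\{a<b\}$ we have $\hat x_a\le z+3\delta_j$, and $\hat x_s\ge z+\delta_j$ for $a\le s\le b$. Then*

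$$\mathbf E(N_{\rho\wedge b}-N_{\rho\wedge a})\le C\delta\delta_j\,\mathbf P\{\rho>a\}^{3/4}+o(1).\tag{6.8}$$

*For events $\Omega_T\in\mathcal G_\nu$ contained in $\{a\le\rho<b,\ \hat x_\rho\le z+3\delta_j\}$,*

$$\mathbf E\{(N_\rho-N_b)1_{\Omega_T}\}\le C\delta\delta_j\,\mathbf P(\Omega_T)^{3/4}\,\mathbf P\{a<b\}^{1/4}+o(1).\tag{6.9}$$

**Proof.** Put $\hat\sigma^2=\sigma^2(1-\varepsilon^2)$, $\alpha=2\mu/\hat\sigma^2$ and $\gamma(y)=\int_0^ye^{-\alpha u}du$. On $\{a<b\}$ define for $s\ge a$

$$S_s=\gamma(\hat x_{s\wedge b}-z),\qquad\beta_s=\int_a^{s\wedge b}\frac{dN_u}{S_u},\qquad I_s=\int_a^{s\wedge b}\beta\,dS.$$

Set $\beta=I=0$ otherwise, and let $\beta^*=\sup_s|\beta_s|$. We have $S\ge c\delta$ and $S_a\le C\delta_j$. On $[a,b]$ the process $S$ solves the linear equation $dS=\sigma(1-\alpha S)\,d\hat W$. So it is a martingale with moments of all orders, and $\mathbf E\{S_b^2\mid\mathcal B_s\}\le C(1+S_s^2)$.

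Given $\mathcal B_a$, let $\tilde{\mathbf P}$ have density $S_b/S_a$. Under $\tilde{\mathbf P}$ the process $B$ is still a Brownian motion, and $\log S$ has drift $\frac12\hat\sigma^2(1/S-\alpha)^2$. On $\{a\le s\le b\}$, Jensen's inequality yields

$$\tilde{\mathbf E}\Big\{\int_s^b\frac{du}{S_u^2}\,\Big|\,\mathcal B_s\Big\}\le C+C\,\tilde{\mathbf E}\Big\{\log\frac{S_b}{S_s}\,\Big|\,\mathcal B_s\Big\}\le C+C\log\frac{\mathbf E\{S_b^2\mid\mathcal B_s\}}{S_s^2}\le C\log K.$$

Using this twice in $(\int_a^bS^{-2})^2=2\int_a^bS_s^{-2}\int_s^bS_u^{-2}\,du\,ds$ bounds the $\tilde{\mathbf P}$-expectation of the square by $C\log^2K$. By the Burkholder–Davis–Gundy inequality, $\tilde{\mathbf E}\beta^{*4}\le C\varepsilon^4\log^2K\le C\delta^4$. Hölder's inequality now gives, for every event $\Omega'\subset\{a<b\}$,

$$\mathbf E\{S_b\beta^*1_{\Omega'}\}\le\big(\mathbf E\{S_b1_{\Omega'}\}\big)^{3/4}\big(C\delta_j\delta^4\,\mathbf P\{a<b\}\big)^{1/4}.\tag{6.10}$$

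Since $N$ and $S$ are orthogonal, $N_s-N_a=S_s\beta_s-I_s$ on $[a,b]$.

For (6.8) take $\Omega'=\{a<\rho,\ a<b\}$. By (6.5),

$$\mathbf E(N_{\rho\wedge b}-N_{\rho\wedge a})=\mathbf E\{S_\rho\beta_\rho1_{\Omega'}\}+o(1)=\mathbf E\{S_b\beta_\rho1_{\Omega'}\}+o(1).$$

Again by (6.5), $\mathbf E\{S_b1_{\Omega'}\}=\mathbf E\{S_\rho1_{\Omega'}\}+o(1)=\mathbf E\{S_a1_{\Omega'}\}+o(1)$. This is at most $C\delta_j\mathbf P(\Omega')+o(1)$, and (6.10) gives (6.8).

For (6.9) note that on $\Omega_T$

$$N_\rho-N_b=S_b(\beta_\rho-\beta_b)-\beta_\rho(S_b-S_\rho)+(I_b-I_\rho).$$

The last two terms contribute $o(1)$ by (6.5). Also $\mathbf E\{S_b1_{\Omega_T}\}=\mathbf E\{S_\rho1_{\Omega_T}\}+o(1)\le C\delta_j\mathbf P(\Omega_T)+o(1)$. Apply (6.10) once more. $\square$

Let $\tau=\inf\{s:\hat x_s\le\ell(s)\}\wedge1$. Since $\mathbf EN_\tau=0$, we prove (6.7) by estimating $N_\rho-N_\tau$ separately on $\{\rho<\tau\}$ and $\{\rho>\tau\}$.

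*Second step: early exercise.* On $\{\rho<\tau\}$ put $y=\hat x_\rho-\ell(\rho)>0$. By (5.4), (6.2) and (6.4), $\mathbf E\{y^21_{\{\rho<\tau\}}\}\le CD$. For $j\le J$, let $\Omega_j$ be the event that $\rho<\tau$ and $j$ is the smallest nonnegative index with $y\le\delta_j$. Let $\Omega_\infty=\{\rho<\tau,\ y>\delta_J\}$. By Markov's inequality and $D\ge\delta^2$,

$$\mathbf P(\Omega_j)\le CD/\delta_j^2,\qquad\mathbf P(\Omega_\infty)\le CD.$$

Fix $j\le J$. For $i\in\mathbb Z$ put $\Omega_{j,i}=\Omega_j\cap\{i\delta_j\le\ell(\rho)<(i+1)\delta_j\}$ and

$$a_i=\inf\{s:\ i\delta_j\le\ell(s)\le(i+1)\delta_j,\ \hat x_s\le(i+2)\delta_j\}\wedge\tau.$$

Only finitely many $i$ matter, and they do not depend on $T$. As $\ell$ is nondecreasing, (6.9) applies to $\Omega_{j,i}$ with $a=a_i$, $b=\tau$ and $z=(i-1)\delta_j$.

We claim that $\sum_i\mathbf P\{a_i<\tau\}\le C$. Given $a_i<\tau$, the process $\hat x$, continued beyond time $1$, next reaches $i\delta_j$ before $(i+3)\delta_j$ with probability at least $c$. In that case $\ell(s)<\hat x_s<(i+3)\delta_j$ on $[a_i,\tau)$, so $a_{i'}=\tau$ for all $i'\ge i+3$. Each outcome lies in at most three of the events $\{a_i<\tau,\ a_{i'}=\tau\text{ for all }i'\ge i+3\}$. This proves the claim.

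Summing (6.9) over $i$ with Hölder's inequality, we get

$$\mathbf E\{(N_\rho-N_\tau)1_{\Omega_j}\}\le C\delta\delta_j\mathbf P(\Omega_j)^{3/4}+o(1)\le C\delta\delta_j^{-1/2}D^{3/4}+o(1).$$

By (6.4) and Hölder's inequality, $\Omega_\infty$ contributes at most $C\delta D^{3/4}$. Since $\sum_j\delta_j^{-1/2}\le C\delta^{-1/2}$, the event $\{\rho<\tau\}$ contributes at most $C\delta^{1/2}D^{3/4}+o(1)$.

*Third step: late exercise.* Put $b_{-1}=\tau$ and

$$b_j=\inf\{s\ge\tau:\hat x_s\le\hat x_\tau-2\delta_j\}\wedge1\qquad(0\le j\le J).$$

If $\tau<1$, then $\hat x_\tau=\ell(\tau)$. On $[\tau,b_j]$ the process $((\hat x_\tau-\delta-\hat x_s)^+)^2$ starts at zero. By Itô's formula its drift is at most

$$C1_{\{\hat x_s<\ell(\tau)-\delta\}}\le C1_{\{x_s<\ell(s)\}}+C1_{\{\sup|x-\hat x|>\delta\}}.$$

Its martingale part is covered by (6.5), and on $\{\rho>b_j\}$ its value at $b_j$ is at least $\delta_j^2$. Stopping at $\rho$ therefore gives

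$$\delta_j^2\,\mathbf P\{\rho>b_j\}\le C(\mathbf EA_\rho+\delta^2)+o(1).$$

For large $T$ we conclude that $\mathbf P\{\rho>b_{j-1}\}\le CD/\delta_j^2$ for $0\le j\le J+1$, the case $j=0$ being trivial.

Now (6.8), with $a=b_{j-1}$, $b=b_j$ and $z=\hat x_\tau-3\delta_j$, yields

$$\mathbf E(N_{\rho\wedge b_j}-N_{\rho\wedge b_{j-1}})\le C\delta\delta_j^{-1/2}D^{3/4}+o(1).$$

By (6.4), $\mathbf E(N_\rho-N_{\rho\wedge b_J})\le C\delta D^{3/4}$. Summation completes the proof of (6.7), and hence of the upper bound in (4.1).

*Fourth step: paths that narrowly miss the boundary.* For small $\eta>0$ let

$$a=\inf\{s:x_s\le\ell(s)+\eta\}\wedge1,\qquad\tau^*=\inf\{s:x_s\le\ell(s)\}\wedge1,\qquad\Omega^*=\{a\le1/2\}.$$

Then $\mathbf P(\Omega^*)\ge\mathbf P\{\tau^*\le1/2\}\ge c$. Also $A_{\tau^*}=G_{\tau^*}=0$, so $\mathbf E\varphi_{\tau^*}=p_0$. On $\Omega^*$, (6.1), smooth fit and the local bound on $p_{xx}$ give

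$$\varphi_a-\varphi_{\tau^*}=-G_a-\int_a^{\tau^*}H\,dW,\qquad0\le G_a\le C\eta^2.\tag{6.11}$$

Let $m$ be a Lipschitz constant of $\ell$ on $[0,3/4]$. On $\Omega^*$ the process $\zeta_u=x_{a+u}-\ell(a)-mu$ is a Brownian motion with constant drift, started at $\eta$. If it stays positive up to time $u\le1/4$, then $\tau^*>a+u$. If $0\le\zeta_u\le1$, then $-H_{a+u}\ge c$ by compactness.

Let $\eta^2\le u\le1/4$. By the reflection principle and Girsanov's formula, the density of $\zeta_u$ killed at zero is at least $cu^{-1/2}(1-e^{-2\eta y/(\sigma^2u)})$ at points $y\in[\sqrt u,2\sqrt u]$. Hence on $\Omega^*$

$$\mathbf P\big\{\zeta>0\text{ on }[0,u],\ \zeta_u\in[\sqrt u,2\sqrt u]\ \big|\ \mathcal B_a\big\}\ge c\eta/\sqrt u.\tag{6.12}$$

*Fifth step: the lower bound in (4.1).* Put $\Lambda=\log(1/(4\eta^2))$ and $k(u)=(\Lambda u)^{-1/2}1_{[\eta^2,1/4]}(u)$, so that $\int k^2=1$. On $\Omega^*$ define

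$$\Gamma=\int k(u)\,dB_{a+u},\qquad\Gamma'=\int k(u)\,dW_{a+u}.$$

Let $\rho'=a$ on $\Omega^*\cap\{\Gamma>0\}$, and $\rho'=\tau^*$ otherwise. Then $\lceil T\rho'\rceil$ is a stopping time of the filtration $\mathcal B_{t/T}\vee\sigma(B)$.

Every $M\in\mathcal M_K$ is a martingale in this filtration. Indeed, permuting the pieces of $W^0,\dots,W^K$ over $[t/T,(t+1)/T]$ preserves their joint law and changes neither the past nor $B$. Consequently $V^{(K)}\ge\mathbf E\varphi_{\rho'}+o(1)$.

Given $W$, the variable $\Gamma$ is normal with mean $\varepsilon\Gamma'$ and variance $1-\varepsilon^2$. It is therefore positive with conditional probability $\Phi(\Gamma'/\sqrt K)$, where $\Phi$ is the standard normal distribution function. Using $|\Phi(y)-\frac12-y/\sqrt{2\pi}|\le|y|^3$ and (6.11), we find

$$\mathbf E\varphi_{\rho'}-p_0\ge\frac{\mathbf E\{(\varphi_a-\varphi_{\tau^*})\Gamma'1_{\Omega^*}\}}{\sqrt{2\pi K}}-C\eta^2-CK^{-3/2}.$$

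By Itô's isometry, $H\le0$ and (6.12), the numerator equals

$$\mathbf E\Big\{1_{\Omega^*}\int k(u)(-H_{a+u})1_{\{a+u<\tau^*\}}\,du\Big\}\ge c\eta\int\frac{k(u)}{\sqrt u}\,du=c\eta\sqrt\Lambda.$$

Choose $\eta=c'\sqrt{(\log K)/K}$ with a small constant $c'$. For large $K$ we have $\Lambda\ge\frac12\log K$, and so $\mathbf E\varphi_{\rho'}-p_0\ge c(\log K)/K$.

*Sixth step: proof of (4.2).* Let $R_t=e^{-rt/T}p(t/T,X_t)-v_t(X_t)$, and write $\Delta$ for an increment over one grid step. By (6.3), $0\le R_t\le CT^{-1/2}$, and $R_T=0$. Since $v_t(X_t)$ is a supermartingale, (6.1) gives $\mathbf E\{\Delta R_t\mid\mathcal B_{(t-1)/T}\}\ge-r\kappa/T$. Hence

$$\sum_t\mathbf E(\Delta R_t)^2=-R_0^2-2\sum_t\mathbf E\{R_{t-1}\Delta R_t\}\le CT^{-1/2}.$$

The increments of $A$ are at most $r\kappa/T$, and $H$ is bounded and continuous on $[0,1)$. So (6.1) yields, for $k=0$,

$$\sum_{t=1}^T\mathbf E\big(v_t(X_t^{(k)})-q_{t-1}(X_{t-1})-H_{(t-1)/T}\,\Delta W^k_t\big)^2\to0.$$

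By exchangeability the same holds for every $k$. Doob's inequality, (1.3) and (6.1) now give

$$\bar V^{(K)}\to p_0+\mathbf E\sup_{s\le1}\Big(K^{-1/2}\int_0^sH\,dB'-G_s-A_s\Big),$$

where $B'=K^{-1/2}\sum_{k=1}^KW^k$ is a Brownian motion independent of $W$. The term with $s=\tau^*$ has mean zero. Comparing it with the term $s=a$, we see that the last expectation is at least

$$\mathbf E\Big\{1_{\Omega^*}\Big(-K^{-1/2}\int_a^{\tau^*}H\,dB'-C\eta^2\Big)^+\Big\}.\tag{6.13}$$

Apply (6.12) with $u=1/8$. After that event, $\zeta$ stays in $(0,1)$ until time $1/4$ with conditional probability at least $c$. Thus with probability at least $c\eta$, the event $\Omega^*$ occurs and $\int_a^{\tau^*}H^2ds\ge c$. Given $W$, the stochastic integral in (6.13) is centered normal with this variance. So (6.13) is at least $c\eta\,(cK^{-1/2}-C\eta^2)$. Taking $\eta$ to be a small multiple of $K^{-1/4}$ proves (4.2). $\square$
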